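# A nested Markov property for local independence graphs that is complete for analytic equality constraints

Claude

*Autonomous unpublished manuscript*

ABSTRACT:

Local independence graphs, possibly cyclic, are considered for counting processes with bounded intensities on a finite time interval. These include composable finite Markov processes with a fixed initial state. When some components are hidden, δ-separation yields local independences among the observed ones. We show that the observed subprocess obeys a stronger, nested dynamic Markov property. For laws with a positive density relative to a Poisson process, this property is equivalent to the totality of analytic equality constraints that the graph imposes on the observed density and its reweighted versions, if neither the hidden state spaces nor the memory of the intensities is restricted. For the same laws we determine exactly the graphs for which separation alone gives all these constraints.

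## 1 Introduction

This paper asks what a local independence graph says about a process of which only some components are observed. Building on Schweder (1970), Didelez (1999, Theorems 3.3 and 3.6) proved that the pairwise, local and global dynamic Markov properties are equivalent for composable finite Markov processes (CFMPs). In continuous time her global property only covers subprocesses without hidden parents. This restriction was removed by the δ-separation of Didelez (2008) and by its extension, μ-separation (Mogensen et al., 2018; Mogensen and Hansen, 2020). These criteria describe local independences, and Mogensen and Hansen explicitly leave other constraints aside. Mogensen (2022) found further equality constraints in the special case of linear Hawkes processes.

More is known for classical graphical models. Margins of directed acyclic graph models satisfy equations that are not conditional independences (Robins, 1986; Verma and Pearl, 1990). The algorithm of Tian and Pearl (2002) generates such equations, and they define the nested Markov property of Richardson et al. (2023). Evans (2018) proved that there are no others if the observed variables take finitely many values. His theorem does not apply to paths in continuous time. Sampling the paths does not help directly, since it changes the graph (Didelez, 1999, Proposition 4.8).

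We prove three results for counting processes with bounded intensities on a finite time interval.

- The global property in the equivalence theorem can be strengthened to a nested dynamic Markov property (Theorem 3.6). This can be informative even if the observed components admit no separation at all.
- For laws with positive density, no analytic equality constraint in the sense of Definition 4.1 can be added to the nested property. These laws also have an explicit parametrization (Theorem 4.7).
- For such laws, the global property is as strong as the nested one if and only if the graph satisfies an explicit condition (Theorem 4.8).

Section 2 introduces the processes and their likelihoods, and Section 3 the nested property. Completeness is treated in Section 4, and the scope of the results is discussed in Section 5. Two constructions are carried out in the appendix.

## 2 Local independence in composable counting processes

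Let $V$ be a finite set and let time run through $[0,\tau]$, $\tau<\infty$.

**Definition 2.1** *Composable counting process*

A *composable counting process* $\mathbf Y=(Y_j)_{j\in V}$ has components $Y_j=(N_e)_{e\in\mathcal E_j}$, where the $\mathcal E_j$ are disjoint, finite, non-empty sets of event types. The counting processes $N_e$ start at zero, have no common jumps, and have bounded predictable intensities $\lambda_e$ with respect to the history of $\mathbf Y$. //

A CFMP with fixed initial state and transition intensities $\alpha^j_t$ is of this kind. Identify the state space of component $j$ with a cyclic group and count its jumps by each $d\ne0$. These have intensity $\alpha_t^j(\mathbf y;y_j+d)$ in the current state $\mathbf y$. Unlike the CFMPs, the larger class is closed under marginalization.

Write $\mathcal F_t^A$ for the history of $\mathbf Y_A$ up to $t$, and $\mathcal F^A=\mathcal F^A_\tau$. Let $\mu$ be the law under which the $N_e$ are independent Poisson processes of rate one, and put $M_e(t)=N_e(t)-t$. The *likelihood factor* $L_j=L_j(\tau)$ is given by

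$$dL_j(t)=L_j(t-)\sum_{e\in\mathcal E_j}(\lambda_e(t)-1)\,dM_e(t),\qquad L_j(0)=1. \tag{1}$$

An *$S$-likelihood* is a product $\prod_{j\in S}L_j$ formed from bounded, non-negative, predictable intensities. Let $\Pi_W^t$ be the operator that integrates out, under $\mu$, the events of the components in $W$ after time $t$, and let $\Pi_W=\Pi_W^0$. These operators commute.

We use the following standard facts (Jacod, 1975; Brémaud, 1981).

- An $S$-likelihood is the $\mu$-density of the unique law under which the components in $S$ have the given intensities and all other types have intensity one. If it is positive $\mu$-a.s., it determines its factors.
- By the innovation theorem, $\mathbf Y_C$ has intensities $E(\lambda_e(t)\mid\mathcal F^C_{t-})$. Hence $\Pi_W$ maps $S$-likelihoods to $(S\setminus W)$-likelihoods whose intensities do not involve $W$. In particular, an $\mathcal F^C$-measurable $S$-likelihood, $S\subseteq C$, can be written with $(\mathcal F_t^C)$-predictable intensities.

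Let $\nu$ be the total number of events, and let $\mathcal A$ consist of all measurable $F$ with $|F|\le c^{1+\nu}$ for some constant $c$. This algebra contains the likelihoods and is preserved by every $\Pi^t_W$. Convergence in $\mathcal A$ means convergence in $L^r(\mu)$ for all $r<\infty$. Multiplication and the $\Pi_W^t$ are then continuous.

**Lemma 2.2** *Product rule*

For $j\in W$ let $X_j(t)=X_j(0)+\sum_{e\in\mathcal E_j}\int_0^t\varphi_e\,dM_e$, where $X_j(0)$ is constant and the $\varphi_e$ are predictable with $\sup_t|\varphi_e(t)|\le c^{1+\nu}$. Then

$$\Pi_W^t\prod_{j\in W}X_j(\tau)=\prod_{j\in W}X_j(t).$$

//

**Proof:**

The $M_e$ belonging to $W$ remain $\mu$-martingales in the filtration $\mathcal F_t^V\vee\mathcal F^{V\setminus W}$. The $X_j$ have finite variation and no common jumps, so $d\prod_jX_j=\sum_j\prod_{k\ne j}X_k(t-)\,dX_j$. All integrands are dominated by an element of $\mathcal A$. The product is therefore a martingale in this filtration. $\square$

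**Definition 2.3** *Local independence*

For disjoint $A,C\subseteq V$ and $j\in V$ write $Y_j\perp^l\mathbf Y_A\mid\mathbf Y_C$ if

$$E(\lambda_e(t)\mid\mathcal F_t^{A\cup C})=E(\lambda_e(t)\mid\mathcal F_t^C)\quad\text{a.s.}$$

for all $e\in\mathcal E_j$ and almost all $t$. //

## 3 The nested dynamic Markov property

Let $G$ be a directed graph on $V$, with cycles allowed, and let $\mathrm{cl}_G(j)$ consist of $j$ and its parents. The process has the *local dynamic Markov property* (DL) if the intensities of each $Y_j$ can be chosen predictable with respect to the history of $\mathbf Y_{\mathrm{cl}_G(j)}$. Every CFMP with fixed initial state and the pairwise property satisfies (DL), by Didelez (1999, Theorem 3.3).

Let $O\subseteq V$ be observed and $H=V\setminus O$ hidden. A *margin* is the law of $\mathbf Y_O$ for a process with (DL). The observed event types are fixed, while the hidden components may have any finite sets of types. By a *law* we mean the law of any composable counting process indexed by $O$. It is *positive* if its $\mu$-density $p$ is.

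**Definition 3.1** *Latent projection and separation (Mogensen and Hansen, 2020)*

The graph $G_O$ on $O$ has an edge $k\to j$ if $G$ has a directed path from $k$ to $j$ whose inner vertices are hidden. It has a *bidirected* edge $k\leftrightarrow j$, $k\neq j$, if some hidden vertex has such paths to both $k$ and $j$. Every vertex also carries a loop $j\to j$.

An inner vertex of a walk is a *collider* if both adjacent edges have an arrowhead at it. Let $\mathrm{An}(C)$ consist of $C$ and its ancestors. For disjoint $A,C$, we say that $C$ *separates* $j$ from $A$ if there is no *connecting* walk from $A$ to $j$. This is a walk that ends with an arrowhead at $j$, has all colliders in $\mathrm{An}(C)$, and has no other inner vertex in $C$.

A law has the *global dynamic Markov property* (DG) if every such separation implies $Y_j\perp^l\mathbf Y_A\mid\mathbf Y_C$. //

This is μ-separation. For $j\in C$ it expresses δ-separation in $G$ in the sense of Didelez (2008). Note that $\leftrightarrow$ stands for a hidden common ancestor and not for a pair of opposite arrows.

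Graphical notions now refer to $G_O$ unless $G$ is named. The set $\mathrm{cl}(R)$ consists of $R$ and its parents. For $k\in O$, let $\mathrm{de}_R(k)$ be the set of end points of directed walks $k\to j_1\to\dots\to j_n$ with $n\ge1$ and all $j_i\in R$.

**Definition 3.2** *Reachable and intrinsic sets*

The *districts* of $R\subseteq O$ are its connected components with respect to the bidirected edges within $R$. A set $A\subseteq R$ is *ancestral in $R$* if $\mathrm{cl}(A)\cap R=A$.

A *step* passes from a set to an ancestral subset (*integration*) or to a union of its districts (*selection*). A *chain* is a sequence of steps, each of a specified kind, which starts at $O$ unless stated otherwise. The ends of chains are *reachable*. A reachable set with exactly one district is *intrinsic*. //

**Definition 3.3** *Nested dynamic Markov property*

A law with density $p$ has the *nested dynamic Markov property* (DN) if there are $R$-likelihoods $q_R$, one for each reachable $R$, such that $q_O=p$ and

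$$q_R=\prod_{D\text{ district of }R}q_D, \tag{2}$$

$$\Pi_{R\setminus A}\,q_R=q_A\qquad\text{for all } A \text{ ancestral in } R, \tag{3}$$

$$\Pi^t_{\{k\}}\Pi^t_{\mathrm{de}_R(k)}\,q_R=\Pi^t_{\mathrm{de}_R(k)}\,q_R\qquad\text{for all } k\in O\setminus R,\ t\in[0,\tau]. \tag{4}$$

//

The alternation of (2) and (3) is taken from Tian and Pearl (2002). Condition (4) treats the components outside $R$ as inputs. It says that the events of an input $k$ after $t$ affect only descendants of $k$, and only after $t$. It resembles the no-signalling conditions for sequential experiments (Gallego et al., 2014). Splitting paths in time is also used by Boeken and Mooij (2026) for stochastic differential equations.

**Remark 3.4** *Reweighting*

For any positive law, each chain $\gamma$ defines a positive density $q_\gamma$. Start with $p$. At an integration step from $R$ to $A$ apply $\Pi_{R\setminus A}$. At a selection step keep only the likelihood factors of the selected vertices. This amounts to reweighting the other intensities to one (cf. Røysland et al., 2022).

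Since positive likelihoods determine their factors, (DN) holds if and only if $q_\gamma$ depends only on the end $R$ of $\gamma$ and satisfies (4). In that case $q_\gamma=q_R$. //

**Lemma 3.5** *Districts and separation*

(a) Let $A,C$ be disjoint, let $R=\mathrm{An}(A\cup C\cup\{j\})$, and let $D_j$ be the district of $R$ containing $j$. Link two vertices of $R\setminus C$ if both lie in $\mathrm{cl}(D)$ for a district $D$ of $R$. Let $U_0$ be the union of those components of this linkage that meet $\mathrm{cl}(D_j)$. If $A\cap U_0\neq\emptyset$, then $C$ does not separate $j$ from $A$.

(b) If $B$ is ancestral in $O$, $D$ is a district of $B$ and $j\in D$, then $\mathrm{cl}(D)$ separates $j$ from $B\setminus\mathrm{cl}(D)$. //

**Proof:**

(a) Two distinct linked vertices are joined by a walk in $R$ whose inner vertices are colliders. Each vertex of $\mathrm{cl}(D_j)$ has such a walk ending with an arrowhead at $j$; for $j$ itself take the loop. Concatenation gives a walk from $A$ into $j$ whose colliders are in $R$ and whose other inner vertices are outside $C$.

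A collider outside $\mathrm{An}(C)$ has a directed path, possibly of length zero, that avoids $C$ and leads to $A$ or to $j$. In the first case replace the walk before the collider by the reversed path. In the second case replace the walk after the collider by the path. Each replacement reduces the number of colliders outside $\mathrm{An}(C)$, so we arrive at a connecting walk.

(b) Each vertex of a connecting walk is an ancestor of an end point or of a collider, so the walk stays in $B$. Follow it backwards from $j$ as long as the edges are bidirected. We stop at some $d\in D$, which is the end point or a collider. The preceding edge is thus $k\to d$. Then $k\in\mathrm{cl}(D)$ is the starting point or a non-collider, and both are impossible. $\square$

**Theorem 3.6** *Equivalence of dynamic Markov properties*

For a composable counting process $\mathbf Y$ and a directed graph $G$ the following are equivalent:

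(i) $\mathbf Y$ satisfies (DL);

(ii) for every $O\subseteq V$ the law of $\mathbf Y_O$ satisfies (DN) with respect to $G_O$;

(iii) for every $O\subseteq V$ it satisfies (DG) with respect to $G_O$.

Moreover, for fixed $O$, (DN) implies (DG) for every law, whether or not it is a margin. //

**Proof:**

*(i) ⇒ (ii).* Let $L_j$ be the factors of the full process, chosen to involve only $\mathrm{cl}_G(j)$. Define the $R$-likelihoods

$$q_R=\Pi_H\prod_{j\in R\cup H}L_j,$$

so that $q_O=p$. Let $H(R)$ be the set of hidden vertices with a directed path to $R$ through hidden vertices. The factors of $R\cup H(R)$ involve only $\mathrm{cl}(R)\cup H(R)$. Lemma 2.2 with $W=H\setminus H(R)$ and $t=0$ gives

$$q_R=\Pi_{H(R)}\prod_{j\in R\cup H(R)}L_j.$$

The sets $H(D)$ of the districts of $R$ partition $H(R)$, which yields (2). If $A$ is ancestral in $R$, the factors of $A\cup H(A)$ do not involve $W=(R\cup H)\setminus(A\cup H(A))$. The lemma with this $W$ yields (3).

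For (4), let $W$ consist of the vertices reached from $k$ by directed paths of $G$ that continue within $R\cup H$. Then $W\cap O=\mathrm{de}_R(k)$, and the factors of $(R\cup H)\setminus W$ involve neither $W$ nor $k$. Hence

$$\Pi^t_{\mathrm{de}_R(k)}q_R=\Pi_H\Big[\prod_{j\in W}L_j(t)\prod_{j\in(R\cup H)\setminus W}L_j(\tau)\Big],$$

which does not involve the events of $k$ after $t$.

*(DN) ⇒ (DG).* Let $C$ separate $j$ from $A$, and take $R$, $D_j$ and $U_0$ from Lemma 3.5(a). Then $A\subseteq U_1=R\setminus(C\cup U_0)$. By (2) and (3), $\mathbf Y_R$ has density $\prod_Dq_D$. By (4) with $t=0$, each $q_D$ is $\mathcal F^{\mathrm{cl}(D)}$-measurable, so its intensities can be chosen to involve only $\mathrm{cl}(D)$.

Each $\mathrm{cl}(D)$ lies in $C\cup U_0$ or in $C\cup U_1$. The density on $\mathcal F_t^R$ is therefore a product $Q_0Q_1$, with $Q_i$ measurable for $\mathcal F_t^{C\cup U_i}$. For $e\in\mathcal E_j$, the intensity $\lambda^R_e(t)$ within $\mathbf Y_R$ is $\mathcal F_t^{C\cup U_0}$-measurable. The components are independent under $\mu$, so Bayes' formula gives

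$$E(\lambda_e^R(t)\mid\mathcal F_t^{A\cup C})=\frac{E_\mu(\lambda^R_e(t)Q_0\mid\mathcal F^C_t)\,E_\mu(Q_1\mid\mathcal F_t^{A\cup C})}{E_\mu(Q_0\mid\mathcal F^C_t)\,E_\mu(Q_1\mid\mathcal F_t^{A\cup C})}.$$

The denominator is a.s. positive under the law. After cancellation the ratio is $\mathcal F_t^C$-measurable, as required.

*(iii) ⇒ (i).* For $O=V$ the districts are single vertices. By Lemma 3.5(b), each intensity of $Y_j$ agrees almost everywhere with its predictable projection on the history of $\mathbf Y_{\mathrm{cl}_G(j)}$. $\square$

**Example:** Let $G$ be the cycle $1\to2\to3\to4\to1$ together with one hidden parent of $1,3$ and another of $2,4$. Every observed vertex is an ancestor of every other, and both districts have closure $O$. By Lemma 3.5(a) no non-empty set is separated from any vertex, so (DG) holds for every law.

However, $\{4\}$ is ancestral in the district $\{2,4\}$. Hence (DN) requires that $\Pi_{\{2\}}q_{\{2,4\}}$ does not involve $Y_1$. This excludes, for instance, the law in which $Y_1,Y_2,Y_3$ have intensity one and the intensity of $Y_4$ rises from one to two at the first event of $Y_1$. By symmetry there are four such constraints. //

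## 4 Completeness

We first show that (DN) leaves out no equality constraint of the kind defined below. We then ask when the same is true of (DG). Throughout, $\mathcal A$ refers to functions of the observed paths.

### 4.1 The equality constraints of a subprocess

Let $\Gamma$ be the finite set of chains in which no set is repeated.

**Definition 4.1** *Analytic equality constraint*

An *analytic equality constraint* on positive laws is an equation $\Phi((q_\gamma)_{\gamma\in\Gamma})=0$, where $\Phi:\mathcal A^\Gamma\to\mathbb R$ is continuous and is real analytic on every finite-dimensional subspace. It is *valid* if all positive margins satisfy it. //

For example, $\Phi$ may be the squared $L^2(\mu)$-norm of any expression built from the $q_\gamma$ and fixed elements of $\mathcal A$ by sums, products and conditional expectations under $\mu$. This covers polynomial identities between probabilities, as well as conditional independences between the events in disjoint sets of types and times, before or after reweighting.

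**Definition 4.2** *Interactions*

For intrinsic $S$, let $\mathcal K_S$ be the linear space of all $F\in\mathcal A$ such that

(a) $\Pi_{S\setminus A}F=0$ for every $A\ne S$ that is ancestral in $S$, including $A=\emptyset$;

(b) equation (4) holds with $R=S$ and with $F$ in place of $q_R$.

For a family $\kappa=(\kappa_S)$ in $\mathcal A$, indexed by the intrinsic sets, put

$$Z_R(\kappa)=\sum_{\mathcal S}\prod_{S\in\mathcal S}\kappa_S. \tag{5}$$

The sum runs over all collections $\mathcal S$ of pairwise disjoint intrinsic subsets of $R$, and the empty collection contributes $1$. //

Parameters indexed by intrinsic sets are used in the discrete acyclic case by Evans and Richardson (2019). We approximate ours by functions that a finite mechanism can produce.

Intervals have the form $I=(a,b]$ with $0<a<b\le\tau$, and $I'\prec I$ means $\sup I'<\inf I$. Put

$$h_{e,I}=1-\exp(b-a)\,\mathbf 1\{N_e(I)=0\}=\int_I\exp(s-a)\,\mathbf 1\{N_e((a,s))=0\}\,dM_e(s). \tag{6}$$

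This variable has $\mu$-mean zero and takes two values, neither of which is zero.

An *elementary $j$-factor* is a function $g\,h_{e,I}$ with $e\in\mathcal E_j$, where $g$ is a function of finitely many $h_{e',I'}$ with $e'$ belonging to $\mathrm{cl}(j)$ and $I'\prec I$. By (6) it is an integral with respect to $M_e$ with a bounded predictable integrand. An *elementary $U$-product* has one elementary $j$-factor for each $j\in U$. Let $\mathcal W_U$ be the linear span of these products and $\overline{\mathcal W}_U$ its closure in $\mathcal A$.

**Lemma 4.3** *Integration of elementary products*

Let $U\subseteq R$ and $F\in\overline{\mathcal W}_U$. Then (4) holds with $F$ in place of $q_R$. If $A$ is ancestral in $R$, then $\Pi_{R\setminus A}F$ equals $F$ if $U\subseteq A$, and zero otherwise. //

**Proof:**

By linearity and continuity, let $F$ be an elementary product. Its factors indexed by $A$ do not involve $W=R\setminus A$. Apply Lemma 2.2 at $t=0$ to the other factors, with $X_j=1$ for $j\in W\setminus U$. Since elementary factors start at zero, this proves the second claim. For (4), apply the lemma at time $t$ with $W=\mathrm{de}_R(k)$. The factors indexed by $U\setminus W$ involve neither $W$ nor $k$. $\square$

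**Proposition 4.4** *Density of elementary products*

For every intrinsic $S$ we have $\mathcal K_S=\overline{\mathcal W}_S$. //

**Proposition 4.5** *Realization of small interactions*

Let $S_1,\dots,S_m$ be intrinsic sets, not necessarily distinct, and let $F_r$ be an elementary $S_r$-product. Put $\kappa^\theta_S=\sum_{r:S_r=S}\theta_rF_r$. For all $\theta$ in a neighbourhood of $0\in\mathbb R^m$, the function $Z_O(\kappa^\theta)$ is the density of a positive margin. //

Both propositions are proved in the appendix. The strategy of perturbing the independence law through hidden variables, and of cancelling factors between parents and children, follows Evans (2018). Proposition 4.4 is also related to the representation of no-signalling models by signed hidden variables (Abramsky and Brandenburger, 2011; see also Becsi and Hoban, 2026).

**Remark 4.6** *Finite Markov processes suffice*

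The intensities constructed for Proposition 4.5 depend only on time and on finitely many indicators of whether an event of a given type has occurred in a given interval. Let the state of each component consist of its own indicators and of its counts modulo two. The process is then a CFMP with graph $G$, piecewise continuous transition intensities and the same component histories. Hence Theorem 4.7 remains true if validity is only required for such processes. //

**Theorem 4.7** *Completeness of the nested property*

Let $G$ be any directed graph and $O\subseteq V$. For a positive law with density $p$ the following are equivalent:

(i) the law satisfies (DN);

(ii) $p=Z_O(\kappa)$ for some family with $\kappa_S\in\mathcal K_S$;

(iii) the law satisfies every valid analytic equality constraint.

The family in (ii) is unique, and $q_R=Z_R(\kappa)$ for all reachable $R$. //

**Proof:**

Each intrinsic subset of $R$ lies in one district of $R$. Hence, for any $\kappa$,

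$$Z_R(\kappa)=\prod_{D\text{ district of }R}Z_D(\kappa). \tag{7}$$

If $\kappa_S\in\mathcal K_S$ for all $S\in\mathcal S$, Proposition 4.4 shows that the corresponding term of (5) lies in $\overline{\mathcal W}_U$ with $U=\bigcup\mathcal S$. Lemma 4.3 then applies to that term.

*(i) ⇒ (ii).* Define $\kappa_S\in\mathcal A$ recursively in $|S|$ by the equation $q_S=Z_S(\kappa)$. By (2) and (7), $q_R=Z_R(\kappa)$ for all reachable $R$.

Suppose that $\kappa_{S'}\in\mathcal K_{S'}$ for all intrinsic $S'\subsetneq S$. By Lemma 4.3, $Z_S(\kappa)-\kappa_S$ satisfies (4). For $A\neq S$ ancestral in $S$, the same lemma and (3) give

$$\Pi_{S\setminus A}(Z_S(\kappa)-\kappa_S)=Z_A(\kappa)=q_A=\Pi_{S\setminus A}\,q_S .$$

Subtracting $Z_S(\kappa)-\kappa_S$ from $q_S$ shows that $\kappa_S\in\mathcal K_S$.

*(ii) ⇒ (i).* By Lemma 4.3 the functions $Z_R=Z_R(\kappa)$ satisfy (3) and (4). By Remark 3.4 it suffices to show that $q_\gamma=Z_R$ for every chain ending at $R$. We use induction along the chain. Integration steps are covered by (3).

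For a selection step suppose that $Z_R=\prod_{j\in R}L_j>0$. We must show that $Z_D=\prod_{j\in D}L_j$ for each district $D$ of $R$. For $\emptyset\ne U\subseteq D$, an elementary $U$-product is a square-integrable stochastic integral with respect to the $M_e$ belonging to $D$. Such integrals form a closed subspace of $L^2(\mu)$. Therefore

$$X_D(t)=E_\mu(Z_D\mid\mathcal F^O_t)=1+\sum_{j\in D}\sum_{e\in\mathcal E_j}\int_0^t\varphi_e\,dM_e$$

for some predictable $\varphi_e$.

The $X_D$ have no common jumps, and their suprema have all moments by Doob's inequality. Their product is thus a martingale. By (7) it equals $\prod_{j\in R}L_j(t)$, which is positive and has positive left limits. Comparing the integrands of $M_e$, for $e$ belonging to $D$, and dividing by $\prod_{D'\ne D}X_{D'}(t-)$ gives

$$\varphi_e(t)=(\lambda_e(t)-1)X_D(t-).$$

So $X_D$ and $\prod_{j\in D}L_j$ solve the same linear equation and coincide. This proves (i). Uniqueness follows because the equations $q_S=Z_S(\kappa)$ determine $\kappa$.

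*(ii) ⇒ (iii).* Let $\Phi$ define a valid constraint. Put $\Psi(\kappa)=\Phi((Z_{R(\gamma)}(\kappa))_{\gamma\in\Gamma})$, where $R(\gamma)$ is the end of $\gamma$. By the preceding part, $\Psi(\kappa)$ is the value of $\Phi$ at any positive law of the form (ii).

First let $\kappa_S\in\mathcal W_S$ for all $S$. The function $s\mapsto\Psi(s\kappa)$ is real analytic on $\mathbb R$, because the argument of $\Phi$ is a polynomial in $s$. By Proposition 4.5 it vanishes near $s=0$, and hence also at $s=1$. Proposition 4.4 and continuity extend $\Psi(\kappa)=0$ to all families with $\kappa_S\in\mathcal K_S$.

*(iii) ⇒ (i).* The conditions in Remark 3.4 are continuous linear equations in $(q_\gamma)$. Their squared $L^2$-norms define analytic equality constraints, and these are valid by Theorem 3.6. $\square$

### 4.2 Graphs for which separation is exhaustive

By Theorem 4.7, (DG) implies all valid analytic equality constraints exactly when it implies (DN). Whether it does can be read off the graph.

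**Theorem 4.8** *Exhaustiveness of separation*

Every positive law with (DG) has (DN) if and only if $G_O$ satisfies the following condition.

(E) Whenever a reachable set $R$ lies within one district of $\mathrm{An}(R)$, we have $\mathrm{de}_S(k)=S$ for every district $S$ of $R$ and every $k\in\mathrm{cl}(R)\setminus S$. //

**Proof:**

*Necessity.* Let $R,S,k$ violate (E), and take $j\in S\setminus\mathrm{de}_S(k)$. List $U=R\cup\{k\}$ as $v_1,\dots,v_n$ with $v_{n-1}=k$ and $v_n=j$. Choose $e_i\in\mathcal E_{v_i}$ and $I_1\prec\dots\prec I_n$, and put

$$p=1+\theta\prod_{i=1}^nh_{e_i,I_i}. \tag{8}$$

Write $g=\prod_{i<n}h_{e_i,I_i}$ and $h_{e_n,I_n}=\int\psi\,dM_{e_n}$ as in (6). For small $\theta\ne0$, $p$ is a positive $\{j\}$-likelihood. Its only intensity different from one is $\lambda_{e_n}(t)=1+\theta g\psi(t)/p(t-)$, where $p(t)=E_\mu(p\mid\mathcal F_t^O)$.

To verify (DG) we need only consider statements $Y_j\perp^l\mathbf Y_A\mid\mathbf Y_C$. There are three cases.

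- If $A\cap U=\emptyset$, the statement holds, because $p$ involves only $U$.
- If some $v_i$ with $i<n$ is outside $A\cup C$, both conditional intensities equal one. This follows from Bayes' formula, since $h_{e_i,I_i}$ has mean zero.
- Otherwise $U\subseteq A\cup C\cup\{j\}$, so the district $D_j$ of Lemma 3.5(a) contains $R$. Then $A$ meets $\mathrm{cl}(D_j)$, and there is no separation.

Along a chain to $R$ and on to $S$, no vertex of $\mathrm{cl}(R)$ is integrated out and the factor of $j$ is kept. Thus (DN) would force $q_S=p$. But for $t$ just before $I_{n-1}$, the function $p$ involves no event of $\mathrm{de}_S(k)$ after $t$, while it does depend on the events of $k$ after $t$. So (4) fails.

*Sufficiency.* Assume (E) and take a positive law with (DG). Condition (E) with $R=D$ gives

$$\mathrm{de}_D(k)=D\qquad\text{for intrinsic } D\text{ and } k\in\mathrm{cl}(D)\setminus D. \tag{9}$$

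For reachable $R$, call a positive $R$-likelihood $q$ *local* if $q^D=\prod_{j\in D}L_j$ is $\mathcal F^{\mathrm{cl}(D)}$-measurable for every district $D$ of $R$. Selection preserves this property. By (DG) and Lemma 3.5(b), $\Pi_{O\setminus B}\,p$ is local for every $B$ ancestral in $O$. The argument has three parts.

*1. Steps commute on local densities.* Let $q$ be local and $A$ ancestral in $R$. If a district $D$ meets $A$, then (9) gives $\mathrm{cl}(D)\subseteq D\cup\mathrm{cl}(A)$. We may therefore first integrate out the districts that miss $A$, using Lemma 2.2, and then treat the other districts separately. This gives

$$\Pi_{R\setminus A}\,q=\prod_{D\cap A\ne\emptyset}\Pi_{D\setminus A}\,q^D, \tag{10}$$

and this function is $\mathcal F^{\mathrm{cl}(A)}$-measurable. By (10), integration commutes with selection. Two steps of the same kind commute trivially.

Now let $\gamma=(R_0,\dots,R_m)$ be a chain from a reachable set, with local densities at $R_0,\dots,R_{m-1}$, and let $R_0\supseteq B$ be a step. Then

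$$\gamma\cap B=(R_0,\,B,\,R_1\cap B,\dots,R_m\cap B)$$

is a chain with the corresponding kinds of steps. Repeated commutation shows that its density at $R_i\cap B$ arises from that of $\gamma$ at $R_i$ by the step $R_i\supseteq R_i\cap B$. In particular, the final densities agree if $R_m\subseteq B$.

*2. All chains give local densities.* Suppose not. Consider chains $\gamma$ that start at a set $B$ ancestral in $O$, with density $\Pi_{O\setminus B}\,p$, and whose first non-local density occurs at the end $R$. Choose one with $|B|$ minimal and then $|R|$ minimal. Let $S$ be a district of $R$ at which locality fails.

We have $\mathrm{An}(R)=B$, since otherwise $\gamma\cap\mathrm{An}(R)$ would contain such a chain with a smaller starting set. Let $D$ be the district of $B$ containing $S$. Then $R\subseteq D$, since otherwise $\gamma\cap D$ would be such a chain with a smaller end. So (E) applies and gives $\mathrm{cl}(R)=\mathrm{cl}(S)$.

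The last step must be an integration. By (10) the final density is $\mathcal F^{\mathrm{cl}(R)}$-measurable, and hence so are its likelihood factors. This contradicts the choice of $S$.

*3. The conditions of Remark 3.4 hold.* Let $\gamma$ and $\gamma'=(O,B_1,\dots,B_l)$ both end at $R$. Intersect $\gamma$ with $B_1$, then intersect the part starting at $B_1$ with $B_2$, and so on. The final density never changes, and the result is $\gamma'$ followed by trivial steps. Thus $q_\gamma=q_{\gamma'}$.

For $k\notin R$, the set $W=\mathrm{de}_R(k)$ is a union of districts of $R$, by (9). By locality, the factors of the other districts involve neither $W$ nor $k$. Lemma 2.2 now gives (4). $\square$

**Example:** Condition (E) holds if there are no bidirected edges. It also holds for $x\to a\to b$ with $a\leftrightarrow b$. It fails for $x\to a\leftrightarrow b$, since $x$ does not reach $b$. Here (8) becomes

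$$p=1+\theta\,h_{e_a,I_1}\,h_{e_x,I_2}\,h_{e_b,I_3},\qquad I_1\prec I_2\prec I_3 .$$

This law satisfies (DG). With $q_O=q_{\{a,b\}}=p$ and all other $q_R=1$, it also satisfies (2), (3), and (4) at $t=0$. Yet it is not a margin, because (4) fails for $t$ between $I_1$ and $I_2$. The conditions at positive times, which have no counterpart when each vertex is a single variable, are therefore needed for completeness. //

## 5 Discussion

For bounded intensities, the equivalence of the dynamic Markov properties extends to a property that can be strictly stronger than δ- and μ-separation as soon as three components are observed. For positive laws its equations involve only observed intensities, reweighting and marginalization. They can therefore in principle be tested, and they can distinguish graphs with the same separations, such as the four-cycle of Section 3 and the complete graph.

The completeness result has three limits. First, it concerns equations. We do not claim that every law with (DN) is a margin, since hidden components can also impose inequalities. Proposition 4.5 does show that, in every finite-dimensional subspace of a dense space of interactions, all sufficiently small parameters are attained exactly.

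Secondly, it concerns the constraints due to the graph. If the full process is required to be Markov with prescribed state spaces for the observed components, further equations can arise. The Chapman–Kolmogorov equations, for example, are present even for a complete graph without hidden vertices.

Thirdly, Theorems 4.7 and 4.8 assume a positive observed density, although Theorem 3.6 does not. Unbounded intensities and random initial states are not treated here.

## Appendix

**Proof of Proposition 4.4:**

Lemma 4.3 gives $\overline{\mathcal W}_S\subseteq\mathcal K_S$. For the converse let $F\in\mathcal K_S$.

*Expansion.* For a word $w=(e_1,\dots,e_n)$ of observed types put

$$J_w(f)=\int_{t_1<\dots<t_n}f(t_1,\dots,t_n)\,dM_{e_1}(t_1)\cdots dM_{e_n}(t_n).$$

Every $F\in L^2(\mu)$ has a unique orthogonal expansion $F=\sum_wJ_w(F_w)$, in which the empty word gives the mean and each $J_w$ is an isometry. The kernels are

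$$F_w(t_1,\dots,t_n)=E_\mu(\Delta_{e_1,t_1}\cdots\Delta_{e_n,t_n}F),$$

where $\Delta_{e,t}F$ is the change in $F$ when the event $(e,t)$ is added (Last and Penrose, 2011, Theorem 1.3). The operator $\Pi^t_W$ sets $F_w$ to zero wherever some $e_i$ belongs to $W$ and $t_i>t$, and leaves it unchanged elsewhere.

Let $v_i$ be the vertex to which $e_i$ belongs. Call $w$ *admissible* if

(A1) for every $j\in S$, some $v_i$ lies in $\mathrm{de}_S(j)$;

(A2) whenever $v_i\notin S$, there is $i'>i$ with $v_{i'}\in\mathrm{de}_S(v_i)$.

Here $j\in\mathrm{de}_S(j)$ for $j\in S$, because of the loop.

If (A1) fails, the vertices $j\in S$ that do satisfy it form a proper ancestral subset $A$ of $S$, which contains every $v_i\in S$. Definition 4.2(a) then gives $F_w=0$. If (A2) fails at $i$, apply Definition 4.2(b) with $k=v_i$. It gives $F_w=0$ a.e. on $\{t_{i-1}<t<t_i\}$, where $t_0=0$. Taking all rational $t$ shows that $F_w=0$ a.e. Thus only admissible words occur.

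*Approximation.* Convergence in $L^2(\mu)$, together with domination by an element of $\mathcal A$, implies convergence in $\mathcal A$. We use this three times.

First, $|F|\le c^{1+\nu}$ gives $|F_w|\le K^{n+1}$ for a constant $K$. Let $\ell$ be $\tau$ times the number of observed types. The absolute values of the terms with words of length $n$ sum to at most $K^{n+1}(\nu+\ell)^n/n!$. Hence the expansion converges in $\mathcal A$.

Secondly, each $F_w$ is an $L^2$-limit of uniformly bounded step functions built on boxes $I_1\times\dots\times I_n$ with $I_1\prec\dots\prec I_n$. Hence $J_w(F_w)$ is a limit in $\mathcal A$ of linear combinations of products $\prod_iM_{e_i}(I_i)$.

Thirdly, partition an interval $I$ into intervals $I'$. A direct calculation gives

$$E_\mu\Big(M_e(I)-\sum_{I'}h_{e,I'}\Big)^2=\sum_{I'}\big(\exp|I'|-1-|I'|\big),$$

which tends to zero with the mesh. Moreover $|\sum_{I'}h_{e,I'}|\le\nu+\exp\tau$.

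It therefore suffices to show that $\prod_ih_{e_i,I_i}$ is an elementary $S$-product whenever $w$ is admissible and $I_1\prec\dots\prec I_n$.

*Factorization.* For $j\in S$ let $i(j)$ be the largest $i$ with $v_i\in\mathrm{de}_S(j)$, which exists by (A1). Let $d(j)$ be the length of a shortest directed path in $S$ from $j$ to $v_{i(j)}$. Call $j$ a *root* if $d(j)=0$. Otherwise let $j^+$ be the second vertex of one such path. Then $i(j^+)=i(j)$ and $d(j^+)=d(j)-1$.

For each $i$ choose intervals

$$I_{i-1}\prec I_{i,|S|}\prec\dots\prec I_{i,1}\prec I_{i,0}=I_i,$$

omitting the first relation for $i=1$. Put $\eta_j=h_{e,I_{i(j),d(j)}}$, where $e=e_{i(j)}$ for a root and $e\in\mathcal E_j$ is arbitrary otherwise. Distinct roots have distinct indices $i(j)$.

Assign each index $i$ that is not the index of a root to a vertex $j\in S$ with $v_i\in\mathrm{cl}(j)$ and $i<i(j)$. If $v_i\in S$, take $j=v_i$: then $i(j)\ge i$, and equality would make $i$ the index of a root. If $v_i\notin S$, take the second vertex of a path provided by (A2). Define

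$$f_j=\eta_j\prod_{l:\,l^+=j}\eta_l^{-1}\prod_{i\text{ assigned to }j}h_{e_i,I_i}.$$

Every factor after $\eta_j$ belongs to a vertex of $\mathrm{cl}(j)$ and to an interval preceding that of $\eta_j$. So $f_j$ is an elementary $j$-factor. In $\prod_{j\in S}f_j$ the $\eta_l$ of the non-roots cancel, and each $h_{e_i,I_i}$ remains exactly once. $\square$

**Proof of Proposition 4.5:**

Write $F_r=\prod_{j\in S_r}g_{rj}h_{rj}$, where $h_{rj}$ is the final factor of the elementary $j$-factor. Let $a_{rj}>0$ be the left end of its interval, and choose $0<t_0<\min a_{rj}$.

The hidden components will consist of *registers*. A register has two event types of its own. Its value is the type of its first event, and it is *empty* as long as there is none. A hidden vertex that receives no register gets one type of intensity one.

*Signs.* Choose a spanning tree of bidirected edges in each $S_r$. For each edge $b$ of this tree, choose a hidden vertex with directed paths through hidden vertices to both ends of $b$. Give it a new register whose two types have intensity one while it is empty and $t\le t_0$, and zero otherwise.

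Code the final value as $\varepsilon_{rb}\in\{-1,0,1\}$, with $0$ for empty. These variables are independent and symmetric, with second moment $\pi=1-\exp(-2t_0)$. Let $\zeta_{rj}$ be the product of the $\varepsilon_{rb}$ over the tree edges at $j$. For non-empty $U\subseteq S_r$,

$$E\prod_{j\in U}\zeta_{rj}=\begin{cases}\pi^{|S_r|-1},&U=S_r,\\0,&U\ne S_r,\end{cases} \tag{11}$$

because in the second case some tree edge has exactly one end in $U$.

*Messages.* To compute $\zeta_{rj}g_{rj}$, vertex $j$ needs finitely many binary messages, namely signs and arguments of $g_{rj}$. Each is determined at its source by a fixed time before $a_{rj}$. If the source lies in $\mathrm{cl}_G(j)$, then $j$ reads the message directly.

Otherwise $G$ has a directed path from the source to $j$ through hidden vertices $u_1,\dots,u_n$. Divide the remaining time before $a_{rj}$ into $n$ windows, and give each $u_i$ a new register for this message. During window $i$, while this register is empty, the type matching the value held by its predecessor has intensity one. Its intensities are zero in all other cases, in particular if the predecessor is empty.

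For any fixed observed path, these registers can be generated by independent Poisson clocks of rate one. Each copies its predecessor at the first ring in its window. Let $\sigma_{rj}$ indicate that all clocks used for the pair $(r,j)$ ring in their windows. The $\sigma_{rj}$ are independent of one another and of the signs. Their means $\pi_{rj}>0$ do not depend on the observed path.

Let $\xi_{rj}$ be the value of $\zeta_{rj}g_{rj}$ computed at time $a_{rj}$ from the messages received, or zero if one is missing. It is a bounded function of the history of $\mathrm{cl}_G(j)$ up to $a_{rj}$. In the clock construction it equals $\sigma_{rj}\zeta_{rj}g_{rj}$.

*Observed intensities.* For each $r$ choose constants $c_{rj}$ of equal absolute value with

$$\pi^{|S_r|-1}\prod_{j\in S_r}\pi_{rj}c_{rj}=\theta_r .$$

They tend to zero with $\theta$. Put

$$L_j=1+\sum_{r:\,j\in S_r}c_{rj}\,\xi_{rj}\,h_{rj},\qquad j\in O .$$

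By (6), $L_j$ is the terminal value of a process $L_j(t)=1+\sum_{e\in\mathcal E_j}\int_0^t\varphi_e\,dM_e$, whose predictable integrands involve only $\mathrm{cl}_G(j)$. For small $\theta$ we have $|L_j(t)-1|\le1/2$ and $|\varphi_e(t)|\le1/4$ on all paths. Hence (1) holds with

$$\lambda_e(t)=1+\varphi_e(t)/L_j(t-)\in[1/2,\,3/2].$$

Together with the registers, this defines a composable counting process satisfying (DL) for $G$.

*The margin.* For a fixed observed path, $\prod_{u\in H}L_u$ is the density of the hidden components run on that path. The observed density $\Pi_H\prod_{j\in V}L_j$ is therefore the average of $\prod_{j\in O}L_j$ over the signs and clocks. In particular it is positive.

Expand this product. Each term corresponds to pairwise disjoint sets $U_r\subseteq S_r$, where $U_r$ consists of the vertices that contribute their $r$-th summand. The signs and clocks for different $r$ are independent. By (11), a term has average zero unless every $U_r$ is empty or equal to $S_r$. In that case its average is $\prod_{r:\,U_r=S_r}\theta_rF_r$. The sum of these averages is $Z_O(\kappa^\theta)$. $\square$
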